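\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assmon}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\hL}{\widehat{\mathcal L}}
\newcommand{\cR}{\mathcal R_{\mathcal G}}
\newcommand{\cS}{\mathcal S_\mu}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\bu}{\mathbf u}
\newcommand{\Lb}{\bar L}
\newcommand{\eb}{\bar\epsilon}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}

\begin{document}
\title{Fair and Personalized Decentralized Learning with an Additive Cost in the Network Diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In fair and personalized decentralized learning, each client trains its own model, a graph regularizer couples neighboring models, and the largest client loss is penalized. Finding the largest loss takes $D$ rounds on a network of diameter $D$. \emph{Must this delay be paid at every optimization step?} The DMFL-SQ algorithm of Tharakan and Fischione does pay it, and their convergence theorem gives $\cO(D\epsilon^{-4})$ rounds for $\epsilon$-stationarity of the Moreau envelope. We show that, for the same non-convex objective, $\tO(D+\epsilon^{-2})$ rounds suffice on every connected graph when bandwidth is unrestricted. We prove a matching lower bound for zero-respecting algorithms. The gain persists under communication constraints. With $\cO(D^2)$ compressed packets per link and round, $\tO(D+D^{a}\epsilon^{-2})$ rounds suffice for every fixed $a>0$. With a single packet, $\tO(D+D^{2/3}\epsilon^{-2})$ rounds suffice. In contrast, learning one shared model is known to require $\Omega(D\epsilon^{-2})$ rounds. Our analysis needs neither bounded update directions nor an assumption on the accuracy of worst-client selection. The algorithm follows several guesses of the worst-client loss in parallel and merges the resulting models within random clusters of small diameter.
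\end{abstract}

\section{Introduction}
Decentralized learning lets clients train models by exchanging messages with their neighbors. When their data differ, it is natural to give each client its own model and to couple these models through a graph regularizer~\cite{smith}. An agnostic fairness term~\cite{mohri} then protects the clients that an average objective would serve poorly.

Tharakan and Fischione~\cite{tf} combined these ingredients with compressed, event-triggered communication. Their main theorem~\cite[Thm.~2]{tf} bounds the expected squared Moreau-envelope gradient of their algorithm, DMFL-SQ, by $\cO(T^{-1/2})$ after $T$ iterations. Every iteration runs max-consensus to identify the worst client, which takes $D$ rounds on a graph of diameter $D$. Accuracy $\epsilon^2$ therefore costs $\cO(D\epsilon^{-4})$ rounds. The theorem also assumes bounded update directions and a vanishing selection error. The latter is verified with growing mini-batches, which consume on the order of $\epsilon^{-8}$ samples.

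Prox-linear steps can reduce the number of iterations to $\cO(\epsilon^{-2})$, but the factor $D$ is a different obstacle. The direction in which a client should move depends on the losses of distant clients, and in a non-convex landscape this direction can reverse after a few steps. We therefore ask: \textbf{\emph{does worst-client fairness multiply the round complexity by the diameter?}}

We show that it does not. The fairness term couples the clients through a single scalar, the level of the largest loss. For a fixed level, a descent step involves only neighbors. The clients can therefore try many levels at once without waiting to learn the right one. The difficulty is that the number of level sequences grows exponentially, and deciding which ones to keep appears to need global communication again. We prove that small clusters can make this decision independently of each other without losing descent in expectation.

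\subsection{Related Work}
The Moreau envelope is the standard stationarity measure for weakly convex problems~\cite{dd}. For a convex function of a smooth map, the prox-linear method needs $\cO(\epsilon^{-2})$ iterations~\cite{dp}. Its variance-reduced version needs $\cO(\epsilon^{-5})$ samples under Lipschitz conditions on the samples~\cite{zx}; see also~\cite{chen}. For our objective, each prox-linear subproblem involves all clients, so a direct implementation takes $\tO(D\epsilon^{-2})$ rounds. This is the best round bound that we know how to obtain from earlier work.

Worst-client learning has been studied with a server~\cite{deng,bai} and over graphs~\cite{zecchin,luo}. Decentralized prox-linear methods for consensus problems appear in~\cite{sharma}. When all clients must agree on one model, a multiplicative network factor is unavoidable even for a smooth average loss~\cite{sun}, and Lu and De Sa~\cite{lu} prove the lower bound $\Omega(D\epsilon^{-2})$. Our results thus separate coupling through fairness from coupling through consensus. Table~\ref{tab} lists the bounds for the objective of~\cite{tf}.

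Several of our tools are borrowed. The scalar representation of the maximum is a case of the Rockafellar--Uryasev formula~\cite{ru}. The random clusters are those of Miller, Peng and Xu~\cite{mpx}, and similar decompositions were used for distributed convex programs in~\cite{dn}. Merging candidates region by region resembles fusion moves~\cite{fusion} and local MAP updates~\cite{jks} for Markov random fields. Repeated compression of a residual is used in~\cite{huang}. Our lower bound adapts the chain of Carmon et al.~\cite{carmon}, split between two clients as in~\cite{as}.

\begin{table}[t]
\centering
\caption{Rounds needed for $\epsilon$-stationarity. Logarithms, smoothness, compression quality and the initial gap per client are suppressed.}
\label{tab}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Result} & \textbf{Packets per round} & \textbf{Rounds}\\ \hline
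DMFL-SQ~\cite{tf} & $1$ & $D\epsilon^{-4}$\\ \hline
Synchronized prox-linear & $1$ & $D\epsilon^{-2}$\\ \hline
Theorem~\ref{thm:main}(i) & $1$ & $D+D^{2/3}\epsilon^{-2}$\\ \hline
Theorem~\ref{thm:main}(i), any $a>0$ & $D^2$ & $D+D^{a}\epsilon^{-2}$\\ \hline
Theorem~\ref{thm:main}(ii) & quasi-polynomial & $D+\epsilon^{-2}$\\ \hline
Theorem~\ref{thm:lower} (lower bound) & unlimited & $D+\epsilon^{-2}$\\ \hline
\end{tabular}
\end{table}

\subsection{Contributions and Organization}
\begin{itemize}
\item \textbf{An algorithm with rare global synchronization:} We propose DMFL-LF (level fusion). It uses a grid of levels whose size depends only logarithmically on the gradient magnitudes, and a recursive fusion rule whose error is charged to past steps.
\item \textbf{Improved convergence guarantees:} We prove the upper bounds in Table~\ref{tab} for any contractive compressor and any oracle of bounded variance. Assumptions~5 and~6 of~\cite{tf} are not used.
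\item \textbf{A matching lower bound:} On every graph with $D\ge2$, zero-respecting algorithms need $\Omega(D+\epsilon^{-2})$ rounds, whatever their bandwidth and local computation.
\end{itemize}
Section~\ref{sec:model} states the problem and Section~\ref{sec:alg} gives the algorithm. Sections~\ref{sec:conv} and~\ref{sec:lower} contain the upper and lower bounds, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{System Model and Problem Formulation}\label{sec:model}
There are $n\ge2$ clients on a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ of diameter $D$, with edge weights $a_{ij}=a_{ji}\ge0$. Client $i$ has a model $w_i\in\mathbb R^d$ and an expected loss $F_i$. For $\alpha>0$ and $\rho\ge0$, the objective is
\begin{align*}
\cL(\bw)&=\sum_{i}F_i(w_i)+\cR(\bw)+\rho\max_i F_i(w_i),\\
\cR(\bw)&=\frac\alpha2\sum_{\{i,j\}\in\mathcal E}a_{ij}\|w_i-w_j\|^2 .
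\end{align*}
This is the objective of~\cite{tf} with the full simplex as mixture class, the case implemented by DMFL-SQ. Let $L_R$ be $\alpha$ times the largest eigenvalue of the weighted Laplacian. Then $\cR$ is convex and $L_R$-smooth, and $\alpha\sum_ja_{ij}\le L_R$ for every $i$.

Communication is synchronous. In one \emph{round}, a client may send $B\ge1$ \emph{packets} to each neighbor. A packet holds $\cO(1)$ scalars and at most one output of a compressor $\mathcal C$. As in the analysis of~\cite{tf}, scalars are sent exactly and each client knows the initial models of its neighbors.

\subsection{Assumptions}
\begin{assmon}[Smoothness and Initialization]\label{a1}
Each $F_i$ is $L$-smooth and $\cL(\bw^0)-\inf\cL\le\Delta$, where $\Delta>0$. The number $G_0$ bounds $(1+\rho)\|\nabla F_i(w_i^0)\|+\|\nabla_i\cR(\bw^0)\|$ for all $i$.
\end{assmon}
\begin{assmon}[Bounded Variance]\label{a2}
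A fresh sample at $x$ gives client $i$ unbiased estimates of $F_i(x)$ and $\nabla F_i(x)$, with variances at most $\sigma_0^2$ and $\sigma^2$.
\end{assmon}
\begin{assmon}[Contractive Compressor]\label{a3}
For some $\omega\in(0,1]$ and all $v$, $\E\|\mathcal C(v)-v\|^2\le(1-\omega)\|v\|^2$.
\end{assmon}
The clients know these constants, together with $n$, $D$ and $L_R$. The bound $G_0$ concerns only the initial point and enters our results only through logarithms.

Put $\kappa=(1+\rho)L$ and fix $\mu\in(0,1/\kappa)$. The function $\cL$ is $\kappa$-weakly convex. Its Moreau envelope satisfies $\nabla\cL_\mu(\bw)=(\bw-\mathbf p)/\mu\in\partial\cL(\mathbf p)$, where $\mathbf p=\operatorname{prox}_{\mu\cL}(\bw)$~\cite{dd,tf}. We use the stationarity measure of~\cite{tf},
\[
\cS(\bw)=n^{-1}\|\nabla\cL_\mu(\bw)\|^2 .
\]
For an accuracy $\epsilon>0$ and a failure probability $\delta\in(0,1)$, let
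\begin{gather*}
\Lb=\mu^{-1}+L_R,\qquad \eb=(1-\kappa\mu)\sqrt n\,\epsilon,\\
N=\lceil \Lb\Delta/\eb^2\rceil,\qquad \Xi=nN(2+G_0/\eb)/\delta .
\end{gather*}
Thus $N=\cO(\epsilon^{-2})$ when the gap per client, $\Delta/n$, is bounded. The notation $\tO$ hides powers of $\log\Xi$.

\section{DMFL-LF Algorithm}\label{sec:alg}
\noindent\textbf{Parameters.} The algorithm takes integers $q,m\ge1$ with $m^q\le2N$, and a window type, \emph{dyadic} or \emph{full}. Let $\iota=\lceil Cq^2\log\Xi\rceil$, where $C$ is a large absolute constant. Put $M=m\iota$ for dyadic windows and $M=m$ for full windows, and set
\begin{gather*}
k=M^q,\quad \beta=q+2,\quad s=\frac{\eb}{20\beta\Lb},\quad \theta=\Lb s^2,\\
\nu=\frac{m^q\theta}{12nk},\quad P=\iota\Big\lceil\frac{4\Delta}{m^q\theta}+2\Big\rceil,\\
G=G_0+\eb kP,\quad \vartheta=\frac{\nu}{2G}.
\end{gather*}
There are at most $P$ phases of $k$ steps each. The step scale is $s$, and $\theta$ is the descent sought from one step. Note that $n\nu\le\theta/12$ and $\vartheta\le s$. Let $K$ be the least power of two with $K\ge128k^2\iota+3$.

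\smallskip\noindent\textbf{States.} A \emph{state} $X$ consists of one block $(x_i,f_i,g_i,b_i)$ per client. Here $x_i$ is a model, $f_i$ and $g_i$ estimate its loss and gradient, and $b_i$ is a real number called the \emph{ledger}. The neighbors of $i$ know $x_i$ exactly, so client $i$ can compute $r_i=\nabla_i\cR(\bx)$. The state is \emph{accurate} if, for all $i$,
\begin{equation}\label{eq:acc}
|f_i-F_i(x_i)|\le\frac{\nu}{1+\rho},\quad
\|g_i-\nabla F_i(x_i)\|\le\frac{\sqrt{\Lb\nu}}{1+\rho}.
\end{equation}
Estimates are computed once, when a model is created, by the median-of-means method. Given $\cO(\iota(1+\varsigma^2/\zeta^2))$ independent copies of a random vector with variance at most $\varsigma^2$, this method finds the mean to within $\zeta$ with probability at least $1-e^{-\iota}$~\cite{hs}.

For a \emph{level} $t\in\mathbb R$, let $\varphi_t(z)=z+\rho(z-t)_+$ and define
\begin{align*}
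E(X,t)&=\rho t+\cR(\bx)+\textstyle\sum_i\varphi_t(f_i),\\
\hL(X)&=\textstyle\sum_if_i+\cR(\bx)+\rho\max_if_i,\\
Q_i(u)&=\varphi_t(f_i+\langle g_i,u\rangle)+\langle r_i,u\rangle+\beta\Lb\|u\|^2,\\
Q(X,t)&=\rho t+\cR(\bx)+\textstyle\sum_i\min_{\|u\|\le2s}Q_i(u).
\end{align*}
We have $E(X,t)\ge\hL(X)$, with equality at $t=\max_if_i$. Also $Q(X,t)\le E(X,t)$. The function $Q(X,\cdot)$ is convex, since $Q_i$ is jointly convex in $(u,t)$.

\smallskip\noindent\textbf{Level grid.} A phase starts from an \emph{anchor} $A=(w_i,f_i^A,g_i^A,0)_i$. Put $L'=\Lb/(1+\rho)\ge L$ and
\[
h_i=\|g_i^A\|+2L'ks,\qquad
\psi(t)=\Big(\sum_i\frac{(f_i^A-t)_+^2}{h_i^2}\Big)^{1/2}.
\]
By bisection, the clients find $t_-$ with $\psi(t_-)\in[4ks,5ks]$. Let $\eta=1/(64k^2)$ and $\xi=ks\,h_{\min}/\sqrt n$. The grid $t_1<\dots<t_{K-1}$ contains $\max_if_i^A$ and the points
\[
t_-+\xi(1+\eta)^j,\qquad j=0,\dots,128k^2\iota .
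\]
Its remaining points are chosen by any fixed rule.

Each index $c\in\{1,\dots,K-1\}$ has a \emph{window} $I(c)$ with \emph{interior} $I^\circ(c)$. For full windows, both sets contain all indices. For dyadic windows, let $2^{v(c)}$ be the largest power of two dividing $c$. Then $I(c)$ consists of the indices $\tau$ with $|\tau-c|\le2^{v(c)}$, and $I^\circ(c)$ of those with $|\tau-c|<2^{v(c)}$. In both cases $I^\circ(K/2)$ contains all indices, and
\begin{equation}\label{eq:win}
\begin{aligned}
\tau\in I^\circ(c)&\ \Longrightarrow\ I(\tau)\subseteq I(c),\\
\tau\in I(c)\setminus I^\circ(c)&\ \Longrightarrow\ v(\tau)>v(c).
\end{aligned}
\end{equation}

\noindent\textbf{Compressed step.} In $\textsc{Step}(X,t)$, client $i$ computes the minimizer $u_i$ of $Q_i$ on $\|u\|\le2s$. It starts from $\widehat u_i=0$ and, while $\|u_i-\widehat u_i\|\ge\vartheta$, adds the packet $\mathcal C(u_i-\widehat u_i)$ to $\widehat u_i$. It then sends these packets to its neighbors. If $\lceil\iota/\omega\rceil$ packets do not suffice, it sends nothing and sets $\widehat u_i=0$. The new block has the model $x_i+\widehat u_i$, fresh estimates, and the ledger
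\begin{equation}\label{eq:ledger}
b_i+(q+1)\Lb\|\widehat u_i\|^2-\Lb k^{-2}\|x_i-w_i\|^2 .
\end{equation}

\noindent\textbf{Fusion.} We use the following result~\cite[Sec.~4]{mpx}, in which $c_0>0$ is an absolute constant. Let each vertex $j$ draw an independent exponential variable $e_j$ of rate $c_0p$, and let vertex $i$ join the $j$ that maximizes $e_j-\operatorname{dist}(i,j)$. Then each edge is cut with probability at most $p$, and each cluster has a spanning tree of depth at most $\max_je_j$. We call this a \emph{$p$-partition}. Except with probability $ne^{-\iota}$ we have $\max_je_j\le\iota/(c_0p)$. In that case, flooding the best value builds the trees in $\cO(\iota/p)$ rounds with one packet per link and round.

A fusion takes a $p$-partition, a level $t$, a reference state with models $x_i$, and a list of candidate states. First, every candidate $Y=(y_i,f_i,g_i,b_i)_i$ has its ledgers changed to
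\begin{equation}\label{eq:rebate}
b_i-p\Lb\|y_i-x_i\|^2 .
\end{equation}
Then each cluster $H$ adopts its blocks from the candidate that minimizes
\begin{align*}
U_H(Y)={}&\sum_{i\in H}\big(\varphi_t(f_i)+b_i\big)+\frac\alpha2\sum_{\{i,j\}\subseteq H}a_{ij}\|y_i-y_j\|^2\\
&+\alpha\sum_{i\in H,\,j\notin H}a_{ij}\Big\|y_i-\frac{x_i+x_j}2\Big\|^2 ,
\end{align*}
where $a_{ij}=0$ for non-edges. Each client tells its neighbors the label of the adopted candidate. No models need to be sent.

\smallskip\noindent\textbf{Stopping test.} A state $X$ is \emph{certified} if
\[
\|\bx-\bw\|\le ks\quad\text{and}\quad\min_\tau Q(X,t_\tau)\ge\hL(X)-\theta .
\]
Algorithm~\ref{alg} gives the whole method. Concurrent calls run in lockstep and share their partitions. Every subroutine has a fixed time slot. If it has not finished by then, which happens only in the failure events of Section~\ref{sec:conv}, each client continues with any of its available blocks.

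\begin{algorithm}[t]
\caption{DMFL-LF: Decentralized Multi-Task Fair Learning by Level Fusion}\label{alg}
\begin{algorithmic}[1]
\State Let $A$ be a state with models $\bw^0$.
\For{$P$ phases}
\State Set the ledgers of $A$ to zero and build the grid.
\State $(Y_\tau)_\tau\gets\textsc{Explore}(q,A,K/2)$.
\State If the input of some depth-$0$ call is certified, output its models and stop.
\State Replace $A$ by a minimizer of $\hL$ among $A$ and all $Y_\tau$.
\EndFor
\State Output the models of $A$.
\Statex
\Function{Explore}{$\ell,X,c$}\Comment{a call of depth $\ell$}
\State \textbf{if} $\ell=0$ \textbf{return} $(\textsc{Step}(X,t_\tau))_{\tau\in I(c)}$.
\State $Y_\tau\gets X$ for all $\tau\in I(c)$.
\For{$M$ iterations}
\State For all $c'\in I^\circ(c)$ in parallel, compute $(Z_{c',\tau})_{\tau\in I(c')}\gets\textsc{Explore}(\ell-1,Y_{c'},c')$.
\State Draw a fresh $p$-partition with $p=M^{-(\ell+1)}$.
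\State For all $\tau\in I(c)$, replace $Y_\tau$ by the fusion of $Y_\tau$ and all $Z_{c',\tau}$, at level $t_\tau$ with reference $X$.
\EndFor
\State \Return $(Y_\tau)_{\tau\in I(c)}$.
\EndFunction
\end{algorithmic}
\end{algorithm}

\smallskip\noindent\textbf{Communication accounting.} Let $W=K(2\iota)^q$ for dyadic windows and $W=K^{q+1}$ for full windows. Since $\Delta/\theta\le400\beta^2N$ and $m^q\le2N$, the definitions give
\begin{equation}\label{eq:size}
k,\ P,\ K,\ W,\ G/(\Lb s),\ s/\vartheta\ \le\ (\Xi\iota)^{\cO(q)} .
\end{equation}
For any given absolute constant $c_1$, a large enough $C$ ensures $(\Xi\iota)^{c_1q}\le2^\iota$. In particular, $\log_2K\le\iota$.

An index lies in at most two dyadic windows for each value of $v(c)$, hence in at most $2\iota$ dyadic windows. It lies in at most $K$ full windows. By~\eqref{eq:win}, the windows of all concurrent calls of any one depth therefore have total size at most $W$. By pipelining, $a$ sums or maxima can be computed and broadcast over a tree of depth $r$ in $\cO(1+r+a/B)$ rounds. A global tree is built once, in $\cO(D)$ rounds. A phase then has the following costs.
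\begin{itemize}
\item Each of its $k$ step slots takes $\cO(1+\iota W/(B\omega))$ rounds.
\item For $1\le\ell\le q$, each of its $M^{q-\ell+1}$ fusion slots of depth $\ell$ takes $\cO(\iota M^{\ell+1}+W/B)$ rounds.
\item The grid needs $\cO(\iota)$ global reductions (Appendix~\ref{app:sound}).
\item At most $kW$ states are tested. Since $Q(X,\cdot)$ is convex, binary search does this with $\cO(\iota)$ reductions of $\cO(kW)$ numbers each. The same bound covers the choice of the next anchor.
\end{itemize}
Hence a phase takes
\begin{equation}\label{eq:phase}
\cO\Big(\iota\Big[D+qM^{q+2}+\frac{kW}{B\omega}\Big]\Big)
\end{equation}
rounds. It uses $\cO(\iota[qM^{q+2}+kW/\omega])$ packets per link and creates at most $kW$ models per client.

\section{Convergence Analysis}\label{sec:conv}
There are three kinds of \emph{failure event}: an estimate violates~\eqref{eq:acc}, a compression exhausts its packets, or a partition overruns its time slot. The \emph{ideal run} repairs each failure when it occurs, by using the exact value, setting $\widehat u_i=u_i$, or completing the partition. It agrees with the actual run until the first failure. The lemmas below concern the ideal run, in which every state is accurate.

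\subsection{Technical Lemmas for the Convergence Analysis}
The first lemma shows that the grid, although fixed at the start of the phase, contains a useful level for every nearby non-stationary point.

\begin{lemma}[Soundness of the Test]\label{lem:sound}
Every certified state satisfies $\cS(\bx)\le\epsilon^2$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:sound}.\end{IEEEproof}

We measure progress by the potential
\[
V(X,t)=E(X,t)+\textstyle\sum_ib_i .
\]
Steps pay into the ledgers, and fusions draw on them. The next two lemmas show that these withdrawals cover the error made at cluster boundaries, and that the ledgers can afford them.

\begin{lemma}[One Step and One Fusion]\label{lem:one}
(a) The state $X^+=\textsc{Step}(X,t)$ satisfies
\[
V(X^+,t)\le Q(X,t)+\sum_ib_i-\frac{\Lb}{k^2}\|\bx-\bw\|^2+3n\nu .
\]
(b) Let $Z$ be the result of a fusion at level $t$, and let $Y$ be any candidate, selected before the partition is drawn and taken before the change~\eqref{eq:rebate}. Then $\E V(Z,t)\le V(Y,t)$, where the expectation is over the partition.
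\end{lemma}

\begin{lemma}[Nonnegative Ledgers]\label{lem:ledger}
All ledgers in the states returned by $\textsc{Explore}(q,A,K/2)$ are nonnegative.
\end{lemma}

The last lemma shows that some entry of the returned table makes the progress of $m^\ell$ synchronized steps, unless it reaches the end of the window. The clients do not need to know which entry this is.

\begin{lemma}[Descent of a Call]\label{lem:call}
Condition on the history at the start of a call $\textsc{Explore}(\ell,X,c)$, and let $\tau_0\in I^\circ(c)$. Let $\mathcal U$ be the event that no depth-$0$ call within this call has a certified input. There is a random index $\tau\in I(c)$, determined by the end of the call, such that
\begin{multline*}
\E\big[V(Y_\tau,t_\tau)+m^\ell\theta\,\mathbf 1\{\mathcal U,\ \tau\in I^\circ(c)\}\big]\\
\le V(X,t_{\tau_0})+3n\nu M^\ell .
\end{multline*}
\end{lemma}
\begin{IEEEproof}[Proofs of Lemmas~\ref{lem:one}--\ref{lem:call}]See Appendix~\ref{app:lemmas}.\end{IEEEproof}

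\subsection{Convergence Rate}
\begin{theorem}[Convergence of DMFL-LF]\label{thm:main}
Under Assumptions~\ref{a1}--\ref{a3}, the output $\widehat\bw$ of Algorithm~\ref{alg} satisfies
\[
\Pr[\cS(\widehat\bw)\le\epsilon^2]\ge1-\delta,\qquad \E\,\cS(\widehat\bw)\le2\epsilon^2 .
\]
(i) Let $q\ge1$ and $B\ge1$ be arbitrary, and put
\[
z=\min\big\{N,\ D^{q/(q+2)},\ \max\{1,(DB\omega)^{1/3}\}\big\}.
\]
With dyadic windows and $m=\lfloor z^{1/q}\rfloor$, the total number of rounds is at most
\begin{equation}\label{eq:main}
\iota^{\cO(q)}\bigg[D+N\bigg(D^{\frac2{q+2}}+\frac{D^{2/3}}{(B\omega)^{1/3}}+\frac1{B\omega}\bigg)\bigg].
\end{equation}
Each link carries at most $\iota^{\cO(q)}Nz^2/\omega$ packets in total, and each client creates at most $\iota^{\cO(q)}Nz^2$ models.

(ii) Use full windows with $m=2$ and $q=\max\{1,\lceil\log_2\min\{D,N\}\rceil\}$. Then $W\le(D\iota)^{\cO(\log 2D)}$, and for $B\ge W/\omega$ the total number of rounds is $\tO(D+N)$.
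\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:main}.\end{IEEEproof}

For $q=B=1$ and constant $\omega$, the bound~\eqref{eq:main} is $\tO(D+D^{2/3}N)$. For fixed $q$ and $B\ge D^2/\omega$, it is $\tO(D+D^{2/(q+2)}N)$. These counts include all rounds spent on scalars. The price of the saved rounds is the factor $z^2\le D^2$ in total traffic and computation, compared with a synchronized prox-linear method. On a fixed network, the traffic is still $\tO(\epsilon^{-2})$ packets per link, against $\cO(\epsilon^{-4})$ in~\cite{tf}. Our gap $\Delta$ is measured with $\cL(\bw^0)$, whereas~\cite{tf} uses $\cL_\mu(\bw^0)$.

\smallskip\noindent\textbf{Remark on samples.} Fix the network, $q$ and the problem constants. By~\eqref{eq:acc}, each model costs $\tO(\epsilon^{-2})$ gradient samples and $\tO(\epsilon^{-4})$ loss samples, so the total is $\tO(\epsilon^{-6})$. Appendix~\ref{app:samples} lowers this to $\tO(\epsilon^{-5})$ by a purely local change. The savings in rounds are therefore compatible with the known sample exponent of~\cite{zx}.

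\section{Lower Bound}\label{sec:lower}
Let $\bw^0=0$ and let the oracles be exact. An algorithm is \emph{zero-respecting} if client $i$ queries and outputs only vectors supported on coordinates available to it. A coordinate is available to $i$ if it was nonzero in a gradient computed by some client $j$ at least $\operatorname{dist}(i,j)$ rounds earlier. Randomization, bandwidth and local computation are unrestricted. DMFL-LF is zero-respecting whenever $\mathcal C$ does not enlarge supports, because $u_i$ lies in the span of $g_i$ and $r_i$.

\begin{theorem}[Round Lower Bound]\label{thm:lower}
There are an absolute constant $c>0$ and, for each $\rho>0$, a constant $C_\rho$ with the following property. Let $\mathcal G$ be any connected graph with $D\ge2$, and suppose $L\Delta/(n\epsilon^2)\ge C_\rho$. Suppose that a zero-respecting algorithm attains $\E\,\cS(\widehat\bw)\le2\epsilon^2$ in $R$ rounds for all dimensions, all weights with $L_R\le2L$, and all $L$-smooth losses with gap at most $\Delta$. Then
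\[
R\ge\max\{D,\ cL\Delta/(n\epsilon^2)\}.
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:lower}.\end{IEEEproof}

For fixed $\rho$, $\mu=1/(2\kappa)$ and $L_R\le2L$, this bound is $\Omega(D+N)$. On this class, Theorem~\ref{thm:main}(ii) is thus optimal up to logarithmic factors on every such graph.

\section{Conclusion}\label{sec:concl}
For personalized models, worst-client fairness adds the diameter to the round complexity instead of multiplying by it, up to logarithmic factors. Polynomial bandwidth comes within an arbitrarily small power of $D$ of this bound, and one packet per round already saves a factor $D^{1/3}$. We do not know the optimal dependence on $D$ at one packet per round. Our results are theoretical, and we have not optimized the constants or the logarithmic factors.

\appendices
\section{Preliminary Bounds and Proof of Lemma~\ref{lem:sound}}\label{app:sound}
\subsection{Preliminary Bounds}
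In any run, ideal or not, each step has $\|\widehat u_i\|\le3s$, and a block undergoes at most $k$ steps per phase. Hence $\|x_i-w_i^0\|\le3skP$ for every stored model. Since $\kappa+2L_R\le2\Lb$, every $\bx$ assembled from stored models satisfies
\begin{equation}\label{eq:range}
(1+\rho)\|\nabla F_i(x_i)\|+\|\nabla_i\cR(\bx)\|\le G_0+6\Lb skP\le G .
\end{equation}
For an accurate state, $\eb=20\beta\Lb s$ also gives
\begin{equation}\label{eq:lip}
(1+\rho)\|g_i\|+\|r_i\|+6\beta\Lb s\le G .
\end{equation}
In particular, $h_{\max}/h_{\min}\le1+G/(\Lb s)$. By~\eqref{eq:size} and the choice of $C$,
\begin{equation}\label{eq:ratio}
8\sqrt n\,h_{\max}/h_{\min}\le2^\iota .
\end{equation}
The function $\psi$ is nonincreasing and $(\sqrt n/h_{\min})$-Lipschitz. It vanishes at $\max_if_i^A$ and is at least $5ks$ at $\max_if_i^A-5ks\,h_{\max}$. The admissible values of $t_-$ thus contain a subinterval of length $\xi$, and bisection finds one in $\cO(\iota)$ steps.

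Let $\cL_{\bx}(\bu)$ be obtained from $\cL(\bx+\bu)$ by replacing every $F_i$ and $\cR$ by its linearization at $\bx$. This function is convex, and $\cL_\bx(\bu)\le\cL(\bx+\bu)+\frac\kappa2\|\bu\|^2$. For $\bar\bu=\operatorname{prox}_{\mu\cL}(\bx)-\bx$ we have $\|\bar\bu\|=\mu\|\nabla\cL_\mu(\bx)\|$ and $\cL(\bx+\bar\bu)\le\cL(\bx)-\|\bar\bu\|^2/(2\mu)$. Therefore
\begin{equation}\label{eq:slope}
\cL_\bx(\bar\bu)\le\cL(\bx)-\frac{1-\kappa\mu}2\|\nabla\cL_\mu(\bx)\|\,\|\bar\bu\| .
\end{equation}
By~\eqref{eq:range}, $\cL_\bx$ is $\sqrt nG$-Lipschitz. Every possible output of any run thus satisfies
\begin{equation}\label{eq:crude}
\cS(\bx)\le\frac{4G^2}{(1-\kappa\mu)^2}=4n\epsilon^2(G/\eb)^2 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:sound}}
Suppose $\|\bx-\bw\|\le ks$ and $\cS(\bx)>\epsilon^2$. We find a grid level $t$ with $Q(X,t)<\hL(X)-\theta$.

\emph{A descent direction.} We have $\|\bar\bu\|>\mu\sqrt n\epsilon\ge s$. By~\eqref{eq:slope} and convexity,
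\[
\min_{\|\bu\|\le s}\cL_\bx(\bu)\le\cL(\bx)-\eb s/2=\cL(\bx)-10\beta\theta .
\]
For $\lambda$ in the probability simplex, put
\[
J(\bu,\lambda)=\cR(\bx)+\sum_i\big[(1+\rho\lambda_i)(f_i+\langle g_i,u_i\rangle)+\langle r_i,u_i\rangle\big].
\]
By~\eqref{eq:acc}, $\max_\lambda J(\bu,\lambda)$ differs from $\cL_\bx(\bu)$ by at most $n\nu+s\sqrt{n\Lb\nu}\le\theta/2$ when $\|\bu\|\le s$. Also $\max_\lambda J(0,\lambda)=\hL(X)$. Hence
\[
\chi:=\hL(X)-\min_{\|\bu\|\le s}\max_\lambda J(\bu,\lambda)\ge(10\beta-1)\theta .
\]
Let $(\bu^*,\lambda)$ be a saddle point of this problem, and let $\mathbf v$ be the gradient of the affine function $J(\cdot,\lambda)$. Then $\hL(X)-\chi=J(0,\lambda)-s\|\mathbf v\|$ and $J(0,\lambda)\le\hL(X)$, so
\begin{equation}\label{eq:v}
s\|\mathbf v\|\le\chi .
\end{equation}
Put $z_i=f_i+\langle g_i,u_i^*\rangle$, $t^*=\max_iz_i$ and $S=\{i:\lambda_i>0\}$. Then $z_i=t^*$ for all $i\in S$.

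\emph{Location of $t^*$.} Smoothness and~\eqref{eq:acc} give $\|g_i-g_i^A\|\le2L'ks$. Thus
\begin{equation}\label{eq:gh}
h_i-4L'ks\le\|g_i\|\le h_i .
\end{equation}
In the same way, $\|\nabla F_i\|\le h_i$ on the segment from $w_i$ to $x_i$. Since $2\nu/(1+\rho)\le h_is/n$, we get
\[
|z_i-f_i^A|/h_i\le\|x_i-w_i\|+\|u_i^*\|+s/n .
\]
The vector of these $n$ ratios has norm at most $ks+2s\le3ks$. As $\psi(t_-)\in[4ks,5ks]$, it follows that
\[
ks\le\Big(\sum_i\frac{(z_i-t_-)_+^2}{h_i^2}\Big)^{1/2}\le8ks .
\]
The left inequality gives $t^*-t_-\ge\xi$. The right one gives
\begin{equation}\label{eq:active}
(t^*-t_-)\Big(\sum_{i\in S}h_i^{-2}\Big)^{1/2}\le8ks .
\end{equation}
By~\eqref{eq:active} and~\eqref{eq:ratio}, $t^*-t_-\le8ks\,h_{\max}\le2^\iota\xi$. Moreover, $(1+\eta)^{128k^2\iota}\ge2^\iota$. Some grid level $t$ therefore satisfies $0\le t-t^*\le\eta(t^*-t_-)$.

\emph{Rounding to $t$.} Write
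\[
\Lambda(\bu)=\rho t+\cR(\bx)+\sum_i\big[\varphi_t(f_i+\langle g_i,u_i\rangle)+\langle r_i,u_i\rangle\big].
\]
We find $\bu$ with $\|\bu\|\le2s$ and $\Lambda(\bu)\le\hL(X)-\chi/2$.

\emph{Case 1: $h_i\le8L'ks$ for some $i\in S$.} Then~\eqref{eq:active} gives $\rho(t-t^*)\le64\rho\eta L'k^2s^2\le\theta$. Take $\bu=\bu^*$. Since all $z_i\le t$,
\[
\Lambda(\bu^*)=\hL(X)-\chi+\rho(t-t^*)\le\hL(X)-\chi/2 .
\]

\emph{Case 2: $h_i>8L'ks$ for all $i\in S$.} By~\eqref{eq:gh}, $\|g_i\|\ge h_i/2$ on $S$. Put $u_i=u_i^*+(t-t^*)g_i/\|g_i\|^2$ for $i\in S$, and $u_i=u_i^*$ otherwise. By~\eqref{eq:active}, $\|\bu-\bu^*\|\le16\eta ks\le s/2$. The linearized losses now equal $t$ on $S$ and are at most $t$ elsewhere. Using~\eqref{eq:v},
\[
\Lambda(\bu)=J(\bu,\lambda)\le J(\bu^*,\lambda)+s\|\mathbf v\|/2\le\hL(X)-\chi/2 .
\]

In both cases,
\[
Q(X,t)\le\Lambda(\bu)+4\beta\theta\le\hL(X)-(\beta-\tfrac12)\theta<\hL(X)-\theta .
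\]
Hence $X$ is not certified.\hfill$\square$

\section{Proofs of Lemmas~\ref{lem:one}--\ref{lem:call}}\label{app:lemmas}
\subsection{Proof of Lemma~\ref{lem:one}}
(a) Let $f_i^+$ be the new loss estimate. The function $\varphi_t$ is $(1+\rho)$-Lipschitz. By smoothness and~\eqref{eq:acc},
\begin{align*}
&\varphi_t(f_i^+)-\varphi_t(f_i+\langle g_i,\widehat u_i\rangle)\\
&\quad\le2\nu+\sqrt{\Lb\nu}\,\|\widehat u_i\|+\tfrac\kappa2\|\widehat u_i\|^2
\le\tfrac52\nu+\tfrac{\Lb+\kappa}2\|\widehat u_i\|^2 .
\end{align*}
Also $\cR(\bx+\widehat\bu)\le\cR(\bx)+\sum_i\langle r_i,\widehat u_i\rangle+\frac{L_R}2\|\widehat\bu\|^2$. After adding the ledgers~\eqref{eq:ledger}, the coefficient of $\|\widehat u_i\|^2$ is
\[
\tfrac12(\Lb+\kappa+L_R)+(q+1)\Lb\le\beta\Lb .
\]
Finally, $Q_i$ is $G$-Lipschitz on $\|u\|\le3s$ by~\eqref{eq:lip}, so $Q_i(\widehat u_i)\le Q_i(u_i)+\nu/2$. Summing over $i$ proves (a).

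(b) Apply the identity $2\|a\|^2+2\|a'\|^2=\|a-a'\|^2+\|a+a'\|^2$ on each cut edge. For every state $Y$, this gives
\begin{multline*}
\rho t+\sum_HU_H(Y)=V(Y,t)\\
+\frac\alpha2\sum_{\{i,j\}\text{ cut}}a_{ij}\|(y_i-x_i)+(y_j-x_j)\|^2 .
\end{multline*}
Let $Y'$ be the selected candidate after the change~\eqref{eq:rebate}. The value $U_H$ depends only on the blocks in $H$, so $U_H(Z)\le U_H(Y')$ for every cluster. Using the last display for both $Z$ and $Y'$, we obtain
\[
V(Z,t)\le V(Y',t)+\alpha\!\!\sum_{\{i,j\}\text{ cut}}\!\!a_{ij}\big(\|y_i-x_i\|^2+\|y_j-x_j\|^2\big).
\]
The last term has expectation at most $pL_R\|\mathbf y-\bx\|^2$. Since $V(Y',t)=V(Y,t)-p\Lb\|\mathbf y-\bx\|^2$ and $L_R\le\Lb$, (b) follows.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:ledger}}
Trace a returned block of client $i$ back to the anchor. Its history is a single sequence of steps and fusions. It contains at most $k$ steps, of which at most $M^\ell$ lie in any one call of depth $\ell$. Let $a$ be the sum of the squared lengths of all these steps. The positive terms in~\eqref{eq:ledger} add up to $(q+1)\Lb a$.

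By the Cauchy--Schwarz inequality, $\|x_i-w_i\|^2\le ka$ throughout the history. The negative terms in~\eqref{eq:ledger} thus remove at most $\Lb a$ in total.

Now fix a depth $\ell\in\{1,\dots,q\}$ and a call of this depth that the history passes through. Let $a'$ be the part of $a$ accumulated in that call. The call itself performs $M$ fusions on the block. Each removes at most $M^{-(\ell+1)}\Lb\cdot M^\ell a'$, so together they remove at most $\Lb a'$. Different calls of depth $\ell$ contain disjoint sets of steps, so depth $\ell$ removes at most $\Lb a$. The total removed is at most $(q+1)\Lb a$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:call}}
We use induction on $\ell$. All quantities in the ideal run are bounded, so the expectations exist.

Let $\ell=0$. We apply Lemma~\ref{lem:one}(a) together with $Q\le E$. If $X$ is certified, take $\tau=\tau_0$. If $\|\bx-\bw\|>ks$, also take $\tau=\tau_0$; the negative term in Lemma~\ref{lem:one}(a) then supplies the gain $\theta$. Otherwise, some index $\tau^*$ satisfies
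\[
Q(X,t_{\tau^*})<\hL(X)-\theta\le E(X,t_{\tau_0})-\theta .
\]
If $\tau^*\in I^\circ(c)$, take $\tau=\tau^*$. If not, some $\tau\in I(c)\setminus I^\circ(c)$ lies between $\tau_0$ and $\tau^*$, possibly at $\tau^*$. Convexity gives $Q(X,t_\tau)\le E(X,t_{\tau_0})$, which suffices because the indicator vanishes.

Let $\ell\ge1$. Write $Y^j_\tau$ for the table after $j$ iterations. We define indices $\tau_1,\dots,\tau_M\in I(c)$, and put $V_j=V(Y^j_{\tau_j},t_{\tau_j})$.

If $\tau_j\in I^\circ(c)$, apply the induction hypothesis to $\textsc{Explore}(\ell-1,Y^j_{\tau_j},\tau_j)$ with starting index $\tau_j$. Let $\tau_{j+1}$ be the resulting index, let $\zeta_j$ be the resulting indicator, and select the candidate $Z_{\tau_j,\tau_{j+1}}$. If $\tau_j\notin I^\circ(c)$, put $\tau_{j+1}=\tau_j$ and $\zeta_j=0$, and select the candidate $Y^j_{\tau_j}$.

In both cases the selection precedes the next partition. Lemma~\ref{lem:one}(b) gives
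\begin{equation}\label{eq:iter}
\E[V_{j+1}+m^{\ell-1}\theta\zeta_j]\le\E V_j+3n\nu M^{\ell-1}.
\end{equation}

Suppose that $\mathcal U$ holds and $\tau_M\in I^\circ(c)$. Then all $\tau_j$ lie in $I^\circ(c)$. For full windows, every $\zeta_j$ equals $1$. For dyadic windows, $\zeta_j=0$ implies $v(\tau_{j+1})>v(\tau_j)$ by~\eqref{eq:win}. Since $0\le v<\iota$, this cannot happen in $\iota$ consecutive iterations. For either window type, $\sum_{j<M}\zeta_j\ge m$. Summing~\eqref{eq:iter} proves the claim with $\tau=\tau_M$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\emph{The ideal run.} Put $\Gamma=m^q\theta$, so that $3n\nu k=\Gamma/4$. In a phase with anchor $A$, choose $\tau_0$ with $t_{\tau_0}=\max_if_i^A$. Then $V(A,t_{\tau_0})=\hL(A)$. Let $A'$ minimize $\hL$ among $A$ and the returned states, whether or not the algorithm stops. By Lemma~\ref{lem:ledger}, $\hL(A')\le V(Y_\tau,t_\tau)$ for all $\tau$. Since $I^\circ(K/2)$ contains all indices, Lemma~\ref{lem:call} gives, conditionally on the past,
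\begin{equation}\label{eq:desc}
\E\big[\hL(A')+\Gamma\,\mathbf 1\{\text{no certificate}\}\big]\le\hL(A)+\Gamma/4 .
\end{equation}

The value $\hL$ of the anchor never increases, and $\hL$ is always within $n\nu$ of $\cL$. Its total decrease is thus at most $\Delta+\Gamma/6$. Split the $P$ phases into $\iota$ equal groups, and condition on the history at the start of a group that the run reaches. Let $T$ count the phases of this group that are executed and end without a certificate. At most $T+1$ of its phases are executed. Summing~\eqref{eq:desc} over them gives
\[
\Gamma\,\E T\le\Delta+\Gamma/6+(\Gamma/4)(\E T+1),
\]
so $\E T\le2\Delta/\Gamma+1$. The group has at least $4\Delta/\Gamma+2$ phases. By Markov's inequality, it ends without a certificate with probability at most $1/2$. The ideal run therefore outputs a certified state with probability at least $1-2^{-\iota}$. By Lemma~\ref{lem:sound}, this state has $\cS\le\epsilon^2$.

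\emph{The actual run.} An estimate fails with conditional probability at most $e^{-\iota}$, and a partition with probability at most $ne^{-\iota}$. If residual compression is continued for $\lceil\iota/\omega\rceil$ packets, the expected squared residual is at most $4s^2e^{-\iota}$. A compression thus fails with probability at most $4(s/\vartheta)^2e^{-\iota}$. There are $\cO(nPkW)$ such events.

By~\eqref{eq:size}, the probability that a failure occurs or that no certificate is found is at most $(\Xi\iota)^{\cO(q)}2^{-\iota}$. For large $C$, this is below both $\delta$ and $\eb^2/(4nG^2)$. The first bound proves the claim in probability. The second, together with~\eqref{eq:crude}, proves the claim in expectation.

\emph{Part (i).} Here $2^{-q}z\le m^q\le z\le N$. Hence $P\le\iota^{\cO(q)}N/z$ and $kW\le\iota^{\cO(q)}z^3$. The definition of $z$ gives $m^{q+2}\le D$ and $z^3/(B\omega)\le D+1/(B\omega)$. By~\eqref{eq:phase}, the number of rounds is at most
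\[
\iota^{\cO(q)}\,\frac Nz\Big(D+\frac1{B\omega}\Big).
\]
This implies~\eqref{eq:main}, because $z\ge1$ and
\[
ND/z\le D+ND^{2/(q+2)}+ND^{2/3}(B\omega)^{-1/3}.
\]
The packet and model counts follow from the bounds after~\eqref{eq:phase} and from $m^{q+2}\le z^3$.

\emph{Part (ii).} Here $\min\{D,N\}\le k=2^q\le2\min\{D,N\}$. Thus $K=\cO(D^2\iota)$, which gives the bound on $W$. For $B\ge W/\omega$, a phase takes $\cO(\iota qD)$ rounds by~\eqref{eq:phase}. There are $P=\cO(\iota(1+q^2N/k))$ phases. The total is $\cO(\iota^2q^3(D+N))$, and $q=\cO(\log\Xi)$.\hfill$\square$

\section{Reducing the Number of Samples}\label{app:samples}
The analysis uses the estimates only through~\eqref{eq:acc}, so losses may be estimated incrementally, in the spirit of~\cite{zx}. Let $\widetilde g$ be a gradient sample at a uniformly random point of the segment $[x,y]$. Then $\langle\widetilde g,y-x\rangle$ has mean $F_i(y)-F_i(x)$ and variance at most $(\sigma^2+L^2\|y-x\|^2)\|y-x\|^2$.

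Fix everything except $\epsilon$, so that $ks=\tO(\epsilon)$ and $PkW=\tO(\epsilon^{-2})$. Put $j_0=\lceil\log_2(1/\epsilon)\rceil$ and number the anchors $a=0,1,\dots$. If $2^{j_0}$ divides $a$, estimate a reference loss at anchor $a$ directly. Otherwise, estimate its difference from anchor $a-2^{v(a)}$. For every new model, estimate the difference from the current anchor. Each loss is then a sum of at most $j_0+2$ estimates. Compute each of them by median-of-means to accuracy $\nu/((1+\rho)(j_0+2))$. The number of failure events grows by at most a constant factor.

The direct estimates cost $\tO((1+\epsilon P)\epsilon^{-4})$ samples. For each $j<j_0$, at most $P/2^j$ anchors have $v(a)=j$, and each costs $\tO(4^j\epsilon^{-2})$. Every other estimate costs $\tO(\epsilon^{-2})$. The total is $\tO(\epsilon^{-5})$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Label the clients so that $1$ and $3$ are at distance $D$ and $2$ is adjacent to $1$. Put $\alpha a_{12}=L$ and set all other weights to zero. Then $L_R=2L$.

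\subsection{The Diameter Term}
Let $d=1$ and
\[
F_1(w)=\tfrac L2(w-a)^2+La^2,\qquad F_2(w)=\tfrac L2w^2 .
\]
Let $F_3$ be the constant $0$ in one instance and the constant $2La^2$ in another. All other losses are zero. In both instances, $\cL$ depends only on $(w_1,w_2)$ and is $L$-strongly convex in this pair. The gap is at most $(1+\rho)La^2/2$.

The minimizer has $w_2^*=w_1^*/2$. In the first instance $w_1^*=(2+2\rho)a/(3+2\rho)$, and in the second $w_1^*=2a/3$. Indeed, the unique worst client at these points is $1$ and $3$, respectively, and the gradient vanishes. The two values of $w_1^*$ differ by $2\rho a/(9+6\rho)$. Choose $a$ to make this difference $8\sqrt n\epsilon/L$. The gap is then at most $\Delta$ if $C_\rho$ is large.

Strong convexity at the proximal point, together with $\mu\le1/L$, gives $|w_1-w_1^*|\le2\|\nabla\cL_\mu(\bw)\|/L$. If $R<D$, the output of client $1$ has the same law in both instances. In one of them, $\E|\widehat w_1-w_1^*|^2\ge16n\epsilon^2/L^2$, and so $\E\,\cS(\widehat\bw)\ge4\epsilon^2$. Hence $R\ge D$.

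\subsection{The Optimization Term}
Fix a smooth nondecreasing function $\phi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Define
\[
\pi(y,y')=\phi(-y)(2-\arctan y')-\phi(y)(2+\arctan y').
\]
Then $|\pi|\le4$, and $\pi=0$ when $|y|\le1/4$. Both partial derivatives are nonpositive. Moreover, $\partial_{y'}\pi\le-1/2$ when $|y|\ge1/2$ and $|y'|\le1$.

For $x,y\in\mathbb R^T$, with the convention $x_0=y_0=1$, let
\[
\bar F_1(x)=\sum_{j\text{ odd}}\pi(x_{j-1},x_j),\quad
\bar F_2(y)=\sum_{j\text{ even}}\pi(y_{j-1},y_j),
\]
where $1\le j\le T$. Each sum involves disjoint pairs of variables, so both functions are $L_0$-smooth for an absolute constant $L_0\ge1$. Put $F_i(w)=(La^2/L_0)\bar F_i(w/a)$ for $i=1,2$. Let all other losses equal the constant $4TLa^2/L_0$, so that the maximum loss is constant. Up to an additive constant, $\cL(\bw)=(La^2/L_0)f(w_1/a,w_2/a)$, where
\[
f(x,y)=\bar F_1(x)+\bar F_2(y)+\tfrac{L_0}2\|x-y\|^2 .
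\]

Suppose $\|\nabla f(x,y)\|<1/8$. We have $\partial_{x_j}f+\partial_{y_j}f=\partial_j\bar F_1(x)+\partial_j\bar F_2(y)$, and both terms on the right are nonpositive. Each of them therefore has magnitude below $1/4$, and so $|x_j-y_j|<3/8$. If $|x_{j-1}|,|y_{j-1}|\ge1/2$, then coordinate $j$ of the client holding the $j$th term has magnitude above $1$. Hence $|x_j|,|y_j|\ge1/2$. By induction, $x_T\ne0$.

Consequently, $\|\nabla\cL(\bw)\|\ge La/(8L_0)$ whenever the last coordinate of $w_1$ is zero. Since $\cL$ is $3L$-smooth,
\[
\|\nabla\cL(\bw)\|\le(1+3L\mu)\|\nabla\cL_\mu(\bw)\|\le4\|\nabla\cL_\mu(\bw)\| .
\]
With $a=64L_0\sqrt n\epsilon/L$, every such point has $\cS\ge4\epsilon^2$. The gap is at most $8TLa^2/L_0$, so we may take $T=\lfloor L_0\Delta/(8La^2)\rfloor=\Omega(L\Delta/(n\epsilon^2))$.

Suppose that no coordinate above $j$ is available to any client at the start of a period of local computation. Only the holder of term $j+1$ can uncover coordinate $j+1$. Term $j+2$ belongs to the other client, which cannot use coordinate $j+1$ before the next round. After $R$ rounds, no coordinate above $R+1$ is therefore available. Hence $R\ge T-1$, which proves the claim for large $C_\rho$.\hfill$\square$

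\end{document}
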